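# A Short Proof of Global Bias-Robustness for Diffusion Score Matching Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the robustness guarantee behind the changepoint detector of Altamirano, Briol and Knoblauch (2023). We show that the posterior influence function is an inner product of two finite-dimensional vectors. One depends on the outlier, and the other is a bounded function of the parameter. Robustness then follows from the Cauchy–Schwarz inequality, and the same formula gives a converse. The guarantee needs a correction: as printed it is false, for example for a bivariate Gaussian with unknown covariance. Our criterion is necessary and sufficient, so it covers every case in which the printed conclusion is true.

## 1. Introduction

A posterior is *globally bias-robust* if an infinitesimal contamination of the data has a uniformly bounded effect on its density, wherever the contamination is placed (Ghosh and Basu, 2016; Matsubara et al., 2022). Guarantees of this type support methods for changepoint detection (Altamirano et al., 2023), filtering (Reimann and Reich, 2026) and simulation-based inference (Bharti et al., 2026).

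These three methods use a generalised posterior built from diffusion score matching, a loss that down-weights observations through a matrix-valued function $m$. Altamirano et al. (2023), henceforth ABK, showed that this posterior is conjugate for exponential families. Their main theorem, Proposition 3.2 of that paper, states that it is also globally bias-robust for an explicit weight $m^\star$, which depends on a reference parameter $\theta^\star\neq0$.

Their proof has three layers. It constructs an envelope for the loss by term-by-term estimates, passes the envelope to an auxiliary proposition, and passes the output of that proposition to a lemma of Matsubara et al. (2022). We observe that conjugacy makes these layers unnecessary. The data enter the posterior only through the average of a finite-dimensional statistic $S$, and so the influence of an outlier $y$ is an affine function of $S(y)$.

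This observation also shows that the hypothesis $\theta^\star\neq 0$ is not enough. **The theorem is false in its printed generality, so we prove a corrected statement.** No valid case is lost, because the corrected hypothesis is equivalent to the conclusion.

The paper contributes:

1. a proof that the posterior is *globally bias-robust if and only if $S$ is bounded*, for any differentiable weight and without appeal to an earlier robustness result;
2. the *exact range of validity of ABK's theorem*, made explicit for every family they name.

Section 2 recalls the definitions and the existing proofs. Section 3 states the general results, and Section 4 applies them to specific models. Complete proofs are in the appendices.

## 2. Background

### 2.1 Generalised Bayesian Inference

Given a prior density $\pi$ on $\Theta$, a loss $\ell(\theta,x)$, a learning rate $\omega>0$ and a sample size $T$, the generalised posterior (Bissiri et al., 2016) associated with a distribution $\mathbb P$ on $\mathcal X$ is

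$$
\pi_\omega(\theta\mid\mathbb P)\propto\pi(\theta)\exp\{-\omega T\,\mathbb E_{X\sim\mathbb P}[\ell(\theta,X)]\}. \tag{1}
$$

For data $x_{1:T}$ one takes $\mathbb P_T=\frac1T\sum_{t=1}^T\delta_{x_t}$. The *posterior influence function* at $y\in\mathcal X$ is

$$
\operatorname{PIF}(y,\theta)=\frac{d}{d\varepsilon}\,\pi_\omega\big(\theta\mid(1-\varepsilon)\mathbb P_T+\varepsilon\delta_y\big)\Big|_{\varepsilon=0}.
$$

The posterior is *globally bias-robust* if $\sup_{\theta\in\Theta,\,y\in\mathcal X}|\operatorname{PIF}(y,\theta)|<\infty$. ABK write this supremum without the absolute value. Proposition 3.2 below shows that the two conventions agree in their setting.

### 2.2 Existing Proofs of Robustness

The standard tool is Lemma 5 of Matsubara et al. (2022). It asks that the worst-case derivative of the loss under contamination, multiplied by the prior, be bounded and integrable over $\Theta$. Pacchiardi et al. (2024) apply it to scoring rules. ABK's Proposition B.1 reduces it to three conditions on an envelope $\gamma(\theta)\geq\sup_y|\ell(\theta,y)|$.

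Later results for score matching also use envelopes. Reimann and Reich (2026, Theorem 3.2) treat linear Gaussian models by constructing $\gamma$ and citing ABK's Proposition B.1. Bharti et al. (2026, Theorem 2) assume envelopes for the gradient and the Laplacian of the log-likelihood. They also study a different, Kullback–Leibler notion of influence in the conjugate case. Envelopes have the advantage of applying to non-conjugate models, which we do not consider.

Two ideas in this paper have close precedents. First, the derivative of a tilted density is the density times the centred tilt. This is the classical identity of local Bayesian sensitivity (Gustafson, 1996; Giordano et al., 2018), and it underlies the influence calculations of Ghosh and Basu (2016) and Matsubara et al. (2022). We rederive it in one step. Second, bounded influence is known to be tied to boundedness of the $\theta$-gradient of the loss. See Barp et al. (2019, Appendix E.2) for diffusion score matching estimators, and Marusic et al. (2025), who also address necessity, for generalised posteriors. Our criterion is of that type. What we add is the finite-dimensional factorisation that proves it directly, together with its consequences for ABK's theorem.

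## 3. Methodology

We first write the loss as an inner product, then do the same for the influence function, and finally specialise to ABK's weight.

### 3.1 Diffusion Score Matching Bayes

**Notation.** For $r:\mathcal X\to\mathbb R^p$, the $d\times p$ matrix $\nabla r$ has rows $(\partial_ir)^\top$. The divergence of a matrix field is taken column by column.

**Model and prior.** Let $\mathcal X\subseteq\mathbb R^d$ be open, and let $\Theta\subseteq\mathbb R^p$ be a Borel set of positive Lebesgue measure. As in ABK's theorem, the model is a natural exponential family and the prior is a possibly truncated Gaussian on $\Theta$:

$$
p_\theta(x)=\exp\{\theta^\top r(x)-a(\theta)+b(x)\},\qquad
\pi(\theta)\propto\exp\{-\tfrac12(\theta-\mu)^\top\Sigma^{-1}(\theta-\mu)\}.
$$

Here $r$ and $b$ are twice differentiable and $\Sigma$ is positive definite.

**Loss.** For a fixed differentiable $m:\mathcal X\to\mathbb R^{d\times d}$, the diffusion score matching loss (Hyvärinen, 2005; Barp et al., 2019) is

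$$
d_m(\theta,x)=\|m^\top\nabla\log p_\theta\|^2(x)+2\,\nabla\cdot(mm^\top\nabla\log p_\theta)(x).
$$

From now on $\ell=d_m$ in (1), and $q=\pi_\omega(\cdot\mid\mathbb P_T)$ denotes the posterior. Interpreting this loss as a divergence requires boundary conditions, but none of our results uses them.

### 3.2 Conjugacy for Exponential Family Models

Let $V$ be the Euclidean space of pairs $(A,z)$, where $A$ is a symmetric $p\times p$ matrix and $z\in\mathbb R^p$. Its inner product is $\langle(A,z),(A',z')\rangle=\operatorname{Tr}(AA')+z^\top z'$. Put

$$
\Lambda=\nabla r^\top mm^\top\nabla r,\qquad
\nu=\nabla r^\top mm^\top\nabla b+\nabla\cdot(mm^\top\nabla r),
$$

and define two $V$-valued maps,

$$
S(x)=(\Lambda(x),\nu(x)),\qquad \phi(\theta)=(\theta\theta^\top,2\theta).
$$

Write $\bar S=(\bar\Lambda,\bar\nu)=\frac1T\sum_tS(x_t)$. In this notation, ABK's conjugacy result reads as follows.

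**Proposition 3.1.** *There is a function $\kappa$, not depending on $\theta$, such that*

$$
d_m(\theta,x)=\langle S(x),\phi(\theta)\rangle+\kappa(x). \tag{2}
$$

*On $\Theta$, the posterior $q$ is proportional to the Gaussian density with precision $\Sigma_T^{-1}=\Sigma^{-1}+2\omega T\bar\Lambda$ and mean $\Sigma_T(\Sigma^{-1}\mu-2\omega T\bar\nu)$.*

Appendix A.1 contains the short calculation.

### 3.3 Global Bias-Robustness

Equation (2) separates the observation from the parameter, and the influence function inherits this separation.

**Proposition 3.2.** *The map $F(\theta)=\omega T\,q(\theta)\,(\mathbb E_q[\phi]-\phi(\theta))$ is bounded on $\Theta$, and*

$$
\operatorname{PIF}(y,\theta)=\langle S(y)-\bar S,\;F(\theta)\rangle. \tag{3}
$$

*Moreover, there are constants $0<c\leq C<\infty$, independent of $y$, such that*

$$
c\,\|S(y)-\bar S\|\leq\sup_{\theta\in\Theta}\operatorname{PIF}(y,\theta)\leq\sup_{\theta\in\Theta}|\operatorname{PIF}(y,\theta)|\leq C\,\|S(y)-\bar S\|. \tag{4}
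$$

*In particular, $q$ is globally bias-robust if and only if $\Lambda$ and $\nu$ are bounded on $\mathcal X$.*

See Appendix A.2 for the proof. The data, the learning rate and the prior parameters affect the constants in (4), but they do not affect whether robustness holds.

### 3.4 Choice of $m$

For a fixed $\theta^\star\in\mathbb R^p$, ABK's weight is the diagonal matrix $m^\star$ with entries

$$
m^\star_{ii}(x)=\big(1+(\nabla r(x)\theta^\star)_i^2\big)^{-1/2}.
$$

Their theorem asserts that $q$ is globally bias-robust whenever $m=m^\star$, $\nabla b=0$ and $\theta^\star\neq0$. The exact statement involves the weighted derivatives

$$
g_i=m^\star_{ii}\,\partial_ir,\qquad u_i=(m^\star_{ii})^2\,\partial_i^2r,\qquad i=1,\dots,d.
$$

**Proposition 3.3 (ABK's theorem, corrected).** *Let $\nabla b=0$ and $m=m^\star$. Then*

$$
\Lambda=\sum_{i=1}^dg_ig_i^\top,\qquad
\nu=\sum_{i=1}^d\Big(u_i-2\,(g_i^\top\theta^\star)(u_i^\top\theta^\star)\,g_i\Big). \tag{5}
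$$

*The posterior is globally bias-robust if and only if $g_1,\dots,g_d$ and $\nu$ are bounded. In particular, it is globally bias-robust if all the $g_i$ and $u_i$ are bounded.*

The proof, in Appendix A.3, is an application of the product rule.

**Relation to the printed theorem.** ABK's argument (their Appendix B.4) uses that $g_i^\top\theta$ and $u_i^\top\theta$ are bounded in $x$ for each $\theta\in\Theta$. Since $\Theta$ contains a basis of $\mathbb R^p$, this is exactly the boundedness of the $g_i$ and $u_i$. The last sentence of Proposition 3.3 therefore assumes nothing beyond what their proof uses.

ABK introduce the bound on $u_i$ within the proof, as a property of most models of interest. They deduce the bound on $g_i$ from the inequality

$$
\sum_{i=1}^d\frac{(\nabla r(x)\theta)_i^2}{(\nabla r(x)\theta^\star)_i^2}\leq\frac{dp\,\|\theta\|^2}{\|\theta^\star\|^2}.
$$

For $p=1$ the deduction is sound, and indeed $|g_i|\leq1/|\theta^\star|$. For $p\geq2$ the inequality can fail, because a row of $\nabla r(x)$ may be nearly orthogonal to $\theta^\star$. Section 4 shows that the conclusion can fail too.

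**Other weights.** If the weight is allowed to change, then no growth condition on the model is needed, and neither is $\nabla b=0$.

**Proposition 3.4.** *If $r$ and $b$ are $C^2$, there is a $C^1$ function $w:\mathcal X\to(0,1]$, depending only on $r$ and $b$, such that $m=\sqrt w\,I_d$ gives a globally bias-robust posterior.*

This is an existence result, proved in Appendix A.4. The next section gives an explicit weight for the multivariate Gaussian.

## 4. Examples

We now decide ABK's statement for the families they list: Gaussian, exponential, gamma, inverse gamma and beta. The two propositions in this section are proved in Appendix B.

**Univariate families.** Let $\mathcal X$ be an interval, and suppose that the entries of $r'$ are rational functions. Call an endpoint $e$ of $\mathcal X$, possibly infinite, *singular* if $\|r'(x)\|\to\infty$ as $x\to e$ within $\mathcal X$. At such an endpoint, the leading term of $r'$ determines a direction $n_e=\lim_{x\to e}r'(x)/\|r'(x)\|$.

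**Proposition 4.1.** *In this setting, with $\nabla b=0$ and $m=m^\star$, the posterior is globally bias-robust if and only if $n_e^\top\theta^\star\neq0$ at every singular endpoint.*

The condition $\theta^\star\neq0$ is thus replaced by the avoidance of at most two hyperplanes. No second derivatives need to be computed.

| Family | $r(x)$ | Singular endpoints and $n_e$ | Robust exactly when |
|---|---|---|---|
| Gaussian | $(x,\,-x^2/2)$ | $(0,\mp1)$ at $\pm\infty$ | $\theta_2^\star\neq0$ |
| Exponential | $-x$ | none | always |
| Inverse gamma | $(-\log x,\,-1/x)$ | $(0,1)$ at $0$ | $\theta_2^\star\neq0$ |
| Gamma | $(\log x,\,-x)$ | $(1,0)$ at $0$ | $\theta_1^\star\neq0$ |
| Beta | $(\log x,\,\log(1-x))$ | $(1,0)$ at $0$; $(0,-1)$ at $1$ | $\theta_1^\star\theta_2^\star\neq0$ |

In the first three rows, every $\theta^\star$ that indexes a distribution gives robustness. In the last two, robustness fails exactly when a reference shape parameter equals one.

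**Independent coordinates.** For a product of univariate families with separate parameters, $\Lambda$ is block diagonal and $\nu$ is the concatenation of the univariate vectors. The posterior is therefore robust exactly when the criterion holds for each factor. This covers Gaussians with diagonal covariance and ABK's exponential–Gaussian example.

**Gaussians with unknown covariance.** Let $p_\theta(x)\propto\exp(\xi^\top x-\frac12x^\top\Omega x)$ on $\mathbb R^d$. The parameter $\theta$ consists of $\xi$ and the entries $\Omega_{ij}$, $i\leq j$, of the positive definite matrix $\Omega$. Here $b=0$, so the model satisfies ABK's hypotheses.

**Proposition 4.2.** *If $d\geq2$ and $m=m^\star$, the posterior fails to be globally bias-robust for every $\theta^\star$. If instead $m=(1+\|\nabla r\,\theta^\star\|^2)^{-1/2}I_d$ with $\theta^\star\in\Theta$, the posterior is globally bias-robust.*

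The failure occurs because an outlier can move to infinity along a line on which $m^\star_{11}$ is constant. The replacement is an inverse multiquadric weight of the kind used by Bharti et al. (2026) and Reimann and Reich (2026).

**The condition on $\nu$.** Outside the rational case, boundedness of $\Lambda$ need not suffice, even for $d=p=1$. Take $r(x)=-2\sqrt x$ and $b=0$ on $(0,\infty)$, with $\theta^\star>0$ and $m=m^\star$. Then $\Lambda(x)=1/(x+\theta^{\star2})$ is bounded. However, $\nu$ is the derivative of $-\sqrt x/(x+\theta^{\star2})$, which is unbounded near zero.

**Linear Gaussian observations.** For the model $\mathcal N(H\theta,R)$ and the weight $m=kR^{1/2}$ with $0<k\leq1$, we have

$$
\Lambda=k^2H^\top R^{-1}H,\qquad \nu=H^\top\big(\nabla(k^2)-k^2R^{-1}x\big).
$$

By Proposition 3.2, the posterior is robust whenever $k^2(x)\,x$ and $\nabla(k^2)$ are bounded. The envelope proof of Reimann and Reich (2026) also assumes a bound on $\nabla\cdot(k^2x)$. That term belongs to $\kappa$ in (2), so our argument does not have to estimate it.

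## 5. Conclusion

For the conjugate diffusion score matching posterior, global bias-robustness is equivalent to boundedness of the two coefficients $\Lambda$ and $\nu$ that drive its updates. Sufficiency takes one differentiation and the Cauchy–Schwarz inequality, and necessity adds a compactness argument. This proves ABK's theorem wherever it holds and identifies where it does not. Like the original, the result concerns the parameter posterior with a fixed weight. It makes no claim about the run-length posterior of the changepoint algorithm.

# Supplementary Materials

Appendices A.1–A.3 form the entire proof of the corrected theorem and its converse. Appendix A.4 and Appendix B prove the additional results.

## A. Theoretical Results

### A.1 Proof of Proposition 3.1

Put $W=mm^\top$. Substituting $\nabla\log p_\theta=\nabla r\,\theta+\nabla b$ into the loss gives

$$
d_m=\theta^\top\Lambda\theta+2\theta^\top\nu+\kappa,\qquad
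\kappa=\nabla b^\top W\nabla b+2\,\nabla\cdot(W\nabla b),
$$

which is (2). Hence, up to an additive constant,

$$
\log q(\theta)=-\tfrac12\theta^\top(\Sigma^{-1}+2\omega T\bar\Lambda)\theta+\theta^\top(\Sigma^{-1}\mu-2\omega T\bar\nu).
$$

The matrix $\Sigma^{-1}+2\omega T\bar\Lambda$ is positive definite because $\bar\Lambda\succeq0$. ∎

### A.2 Proof of Proposition 3.2

**The formula and the upper bound.** Fix $y$ and let $h(\theta)=\omega T\langle S(y)-\bar S,\phi(\theta)\rangle$. By (1) and (2), the contaminated posterior is

$$
\frac{q(\theta)\,e^{-\varepsilon h(\theta)}}{\mathbb E_q[e^{-\varepsilon h}]}.
$$

Since $h$ has degree at most two and $q$ is a truncated Gaussian, $\mathbb E_q[e^{\delta|h|}]<\infty$ for some $\delta>0$. By dominated convergence we may differentiate under the expectation at $\varepsilon=0$, which gives

$$
\operatorname{PIF}(y,\theta)=q(\theta)\big(\mathbb E_q[h]-h(\theta)\big)=\langle S(y)-\bar S,F(\theta)\rangle.
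$$

Each coordinate of $F$ is a polynomial times a Gaussian density, so $C=\sup_\Theta\|F\|$ is finite. The upper bound in (4) is now the Cauchy–Schwarz inequality. This proves robustness whenever $S$ is bounded.

**The lower bound.** For $v\in V$, let $N(v)=\sup_{\theta\in\Theta}\langle v,F(\theta)\rangle$. This function is positively homogeneous and $C$-Lipschitz.

If $v=(A,z)\neq0$, then $\langle v,\phi(\theta)\rangle=\theta^\top A\theta+2z^\top\theta$ is a nonconstant polynomial, since $A$ is symmetric. Its level sets are Lebesgue null, so $\langle v,F\rangle\neq0$ almost everywhere on $\Theta$. Since $\int_\Theta F\,d\theta=0$, the function $\langle v,F\rangle$ takes a positive value, and so $N(v)>0$.

By compactness, $c=\min_{\|v\|=1}N(v)$ is positive, and $N(v)\geq c\|v\|$ for all $v$. Taking $v=S(y)-\bar S$ completes (4). ∎

### A.3 Proof of Proposition 3.3

Write $w_i=(m^\star_{ii})^2=(1+(\partial_ir^\top\theta^\star)^2)^{-1}$. Since $m^\star$ is diagonal and $\nabla b=0$,

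$$
\Lambda=\sum_iw_i\,\partial_ir\,\partial_ir^\top=\sum_ig_ig_i^\top,\qquad \nu=\sum_i\partial_i(w_i\,\partial_ir).
$$

The product rule gives

$$
\partial_i(w_i\,\partial_ir)=w_i\,\partial_i^2r-2w_i^2(\partial_ir^\top\theta^\star)(\partial_i^2r^\top\theta^\star)\,\partial_ir
=u_i-2(g_i^\top\theta^\star)(u_i^\top\theta^\star)\,g_i,
$$

which proves (5). As $\operatorname{Tr}\Lambda=\sum_i\|g_i\|^2$, the matrix $\Lambda$ is bounded exactly when all the $g_i$ are. Proposition 3.2 now gives the equivalence. The final assertion holds because $\nu$ is a polynomial in the $g_i$ and $u_i$. ∎

### A.4 Proof of Proposition 3.4

When $mm^\top=wI_d$, the statistic $S$ equals

$$
S_w=\Big(w\,\nabla r^\top\nabla r,\;\; w\,(\nabla r^\top\nabla b+\Delta r)+\nabla r^\top\nabla w\Big), \tag{6}
$$

where the Laplacian acts entrywise. This expression makes sense for any $C^1$ function $w$, and it is linear in $(w,\nabla w)$.

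Choose nonzero smooth functions $\chi_1,\chi_2,\ldots\geq0$, each with compact support in $\mathcal X$, such that the sets $\{\chi_j>0\}$ cover $\mathcal X$. By continuity, $M_j=\sup_{\mathcal X}(\chi_j+\|\nabla\chi_j\|+\|S_{\chi_j}\|)$ is finite. Set

$$
w=\sum_{j\geq1}2^{-j}\chi_j/M_j.
$$

This series and the series of its gradients converge uniformly. Hence $w$ is $C^1$ and $0<w\leq1$, and linearity gives $\|S_w\|\leq\sum_j2^{-j}=1$. Proposition 3.2 applies. ∎

## B. Additional Details on the Examples

### B.1 Proof of Proposition 4.1

The function $g=m^\star r'$ is continuous on $\mathcal X$ and satisfies $\|g\|\leq\|r'\|$. Near a nonsingular endpoint the rational map $r'$ is bounded, and therefore so is $g$. At a singular endpoint $e$,

$$
\frac1{\|g\|^2}=\frac1{\|r'\|^2}+\Big(\frac{r'^\top\theta^\star}{\|r'\|}\Big)^2\longrightarrow(n_e^\top\theta^\star)^2.
$$

Thus $g$ is bounded exactly when $n_e^\top\theta^\star\neq0$ at every singular endpoint.

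By Proposition 3.3, it remains to show that $\nu$ is bounded whenever $g$ is. We have $\nu=f'$, where

$$
f=\frac{r'}{1+(r'^\top\theta^\star)^2}=m^\star g
$$

is then bounded and has rational entries. A rational function that is bounded on an interval has no pole in the closure of that interval. If the interval is unbounded, the function also has a finite limit at infinity, so its derivative is $O(x^{-2})$ there. Hence $f'$ is bounded. ∎

### B.2 Proof of Proposition 4.2

In this proof, subscripts on $x$ denote coordinates. The entries of $r$ are $x_i$, $-x_i^2/2$ and $-x_ix_j$ for $i<j$, and $\nabla r(x)\theta^\star=\xi^\star-\Omega^\star x$.

First let $m=m^\star$. Since $d\geq2$, there is a unit vector $z$ with $(\Omega^\star z)_1=0$, so $m^\star_{11}$ is constant on the line $\{tz:t\in\mathbb R\}$. The entries of $\partial_1r(x)$ include $-x_1,\dots,-x_d$. Consequently

$$
\|g_1(tz)\|^2\geq\frac{t^2}{1+(\xi_1^\star)^2}\longrightarrow\infty\qquad\text{as }t\to\infty.
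$$

By Proposition 3.3, the posterior is not globally bias-robust.

Now let $w=(1+\|\xi^\star-\Omega^\star x\|^2)^{-1}$ with $\Omega^\star$ positive definite, and put $\rho=1+\|x\|$. Uniformly on $\mathbb R^d$,

$$
w=O(\rho^{-2}),\qquad \nabla w=2w^2\,\Omega^\star(\xi^\star-\Omega^\star x)=O(\rho^{-3}),\qquad \nabla r=O(\rho),
$$

while $\Delta r$ is constant and $\nabla b=0$. Every term in (6) is therefore bounded, and Proposition 3.2 gives robustness. ∎
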